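\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ball}{\mathbb{B}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{When Terminal Design Alone Discovers Unseeded Modes in Learning MPC: A Sharp Criterion for Fast-Sampled Brunovsky Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning Model Predictive Control (LMPC) ends every prediction at a previously visited state, which ties its performance to the initial trajectories, or seeds. Multi-modal LMPC weakens this tie by biasing the terminal ingredients, but its guarantees refer only to modes that appear in the data. We determine when a terminal bias can find the best route without a seed on it. We consider systems in Brunovsky form with at least two inputs, smooth stage costs with positive definite input Hessian, and nonconvex constraints that remain satisfied when a motion is slowed down. The stage cost, the horizon $N$ and the sampled safe set are those of standard LMPC. Only a time-varying penalty on stored states may be chosen. We ask whether, on every such task and from any single seed containing a short dither, these penalties can reach the global infimum over strictly feasible motions to any prescribed tolerance once the sampling time is small enough. This is possible if and only if every controllability index is at least two and $N$ exceeds the largest index. In that case an explicit design without mode labels succeeds. It is safe in every execution, needs polynomially many executions in fixed dimension, and has sublinear regret against trajectories that keep a fixed margin. Otherwise, there are quadratic tasks with one obstacle on which every terminal design loses an arbitrarily large factor.
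\end{abstract}

\begin{IEEEkeywords}
Learning model predictive control, terminal cost, safe exploration, global optimality, controllability indices.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{model} predictive controller with a short horizon relies on its terminal ingredients for everything beyond that horizon. For repeated tasks, the LMPC scheme of Rosolia and Borrelli \cite{LMPC} builds these ingredients from experience. A prediction must end at a stored state, where it is charged the recorded cost-to-go. Every execution is then feasible and costs no more than the previous one. Among obstacles, however, the controller may keep refining a poor route.

Hashimoto, Hashimoto and Kishida \cite{MM} address this difficulty through \emph{terminal design}. Their Multi-Modal LMPC (MM-LMPC) groups stored trajectories into modes, selects a mode by a bandit rule, and excludes or penalizes terminal states of other modes. The stage cost is left untouched. For the hard-constrained design, under consistency and summability assumptions, they prove logarithmic regret against the best limiting cost among the modes found in the data. In their example each of the eight routes receives its own seed.

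The dependence on the initial data therefore remains. Can terminal design discover a route that no seed represents? There is reason to doubt it. Whatever the terminal cost, the controller takes the cheapest way to a state it has already visited, and nothing rewards it for leaving the known region.

We show that the answer is decided by the controllability indices $\nu_1,\dots,\nu_d$ and the horizon. Our setting is a fast-sampled system in Brunovsky form, with a smooth cost whose input Hessian is positive definite and constraints that tolerate slowing down. The seed contains a dither whose amplitude, duration and cost vanish with the sampling time.
\begin{itemize}
\item If $\min_i\nu_i\ge2$ and $N>\max_i\nu_i$, time-varying terminal penalties make the safe set arbitrarily dense in any given compact set of states used by strictly feasible motions. Standard LMPC then nearly matches every trajectory that keeps a fixed margin, whatever its route (Theorem~\ref{thm:main}), and the regret is sublinear (Corollary~\ref{cor:regret}). How small the sampling time must be depends on the margin.
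\item If $d\ge2$ and either condition fails, there are tasks on which no terminal design, including both designs of \cite{MM}, comes within a prescribed factor of the optimum (Theorem~\ref{thm:trap}).
\end{itemize}
Together these results give an exact criterion (Theorem~\ref{thm:criterion}).

The mechanism is overshoot. Over a short window, a first-order system that aims at stored states merely averages them. For systems of higher order, optimal connections reproduce quadratic motions exactly, and we show that this is incompatible with averaging. A suitable sequence of stored targets therefore carries the state beyond all of those targets. The new state is stored and becomes a target itself. We prove that this process spreads through the whole strictly feasible region, including behind obstacles.

\textbf{Related work:}

\emph{Optimality of LMPC:}
Optimality of fixed points is studied in \cite{LMPC} and, for constrained linear-quadratic problems under a constraint qualification, in \cite{Opt}. The global conclusions there rest on convexity. MM-LMPC \cite{MM} and its preliminary version \cite{MM0} treat nonconvex tasks, with a benchmark that depends on the data. Time-varying terminal ingredients already occur in minimum-time LMPC \cite{MinTime}.

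\emph{Exploration by other means:}
ABC-LMPC enlarges its domain with a separate exploration objective \cite{ABC}. SIT-LMPC uses a sampling-based optimizer and reports escapes from local minima in experiments \cite{SIT}. Soloperto, Mesbah and Allg\"ower optimize an exploratory trajectory alongside a backup \cite{Solo}. Safe reinforcement learning attains near-optimality over a safely reachable set of policies by imposing an exploration constraint \cite{SBSRL}. In these methods the exploratory motion is selected directly. Here the designer can only choose among stored targets, and the original cost determines the motion. To our knowledge, neither global optimality under this restriction nor a criterion for it has been established before.

\emph{Tools:}
Returning to an archived state before exploring is the principle of Go-Explore \cite{Go}, and sparse archives are used in kinodynamic planning \cite{SST}. Both can apply freely sampled inputs. Our overshoot lemma adapts the moment argument behind Godunov's order barrier for monotone difference schemes \cite{God}. The density proof uses a covering argument of the kind known for iterated function systems \cite{NP}. A geometric relative of our result is the theorem of Monti and Rickly that the Heisenberg group has only trivial geodesically convex sets \cite{MR}.

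\section{Problem Formulation}\label{sec:problem}
Fix indices $\nu_1,\dots,\nu_d\ge1$, and let $n=\sum_i\nu_i$ and $\bar\nu=\max_i\nu_i$. The state $x\in\R^n$ has components $x^{i,l}$ with $1\le i\le d$ and $0\le l<\nu_i$. With sampling time $\delta\in(0,1]$ and input $u\in\R^d$, it evolves as
\begin{equation}\label{eq:sys}
x^{i,l}_{t+1}=x^{i,l}_t+\delta x^{i,l+1}_t,\qquad x^{i,\nu_i}_t:=u^i_t .
\end{equation}
We call $q=(x^{1,0},\dots,x^{d,0})$ the position. We write $Eq$ for the rest state with position $q$ and all other components zero. Model \eqref{eq:sys} is the Euler discretization of a feedback-linearizable system in its normal coordinates, with the nonlinearity moved into the cost and the constraints.

Every execution starts at $x_S=Eq_S$, must satisfy $(x_t,u_t)\in\cZ$, and should converge to $x_F=Eq_F$. Its cost is
\[
J=\sum_{t\ge0}\delta\,h(x_t,u_t).
\]
A \emph{task} is a tuple $(\cZ,h,q_S,q_F)$, and does not depend on $\delta$. We write $|\cdot|$ for the Euclidean norm and $\ball(r)$ for the closed ball of radius $r$ about the origin.

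\begin{assumption}\label{as:cost}
The set $\cZ$ is compact. The function $h\in C^2(\R^{n+d})$ is nonnegative, vanishes exactly at $(x_F,0)$, and satisfies $\nabla^2_{uu}h\succ0$.
\end{assumption}

For a smooth curve $\gamma:\R\to\R^d$, let $\hat\gamma(s)$ be the state--input pair with components $\gamma_i^{(l)}(s)$, $0\le l\le\nu_i$. We call $\gamma$ a \emph{strictly feasible motion} if $\hat\gamma(s)\in\inte\cZ$ for all $s$, and $\gamma(s)$ equals $q_S$ for all sufficiently negative $s$ and $q_F$ for all sufficiently positive $s$.

\begin{assumption}[Slowing Down]\label{as:slow}
A strictly feasible motion exists. For each $\lambda\in[0,1]$, the map that fixes $q$ and multiplies $x^{i,l}$ by $\lambda^l$, $1\le l\le\nu_i$, sends $\inte\cZ$ into itself.
\end{assumption}

The invariance holds for arbitrary obstacles in position space combined with symmetric box bounds on the derivatives. It also holds for fully actuated manipulators with convex torque limits whose interior contains the static torque. Indeed, slowing down replaces the torque by a convex combination of itself and the static torque \cite{Hol}. No convexity in $q$ is assumed of $\cZ$ or of $h$.

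Our benchmark is
\[
J^*=\inf_\gamma\int_0^\infty h(\hat\gamma(s))\,ds ,
\]
where $\gamma$ ranges over all strictly feasible motions that rest at $q_S$ for $s\le0$. All routes are included. We also compare with sampled trajectories. Let $\Omega$ be the set of states that occur on some strictly feasible motion, and let
\[
\cW=\{(x,u)\in\inte\cZ: x\in\Omega\}.
\]
Both sets are open, because a small compactly supported smooth perturbation preserves strict feasibility. For a compact $\cK\subset\cW$, a \emph{$\cK$-trajectory} $z$ is a solution of \eqref{eq:sys} that goes from $x_S$ to $x_F$ in a finite number $T_z$ of steps, with its state--input pairs in $\cK$, and then rests there. The choice of $\cK$ fixes a margin.

\section{Review of LMPC and Terminal Design}\label{sec:review}
A \emph{seed} is a feasible trajectory from $x_S$ that reaches $x_F$ in finitely many steps and rests there. As in \cite{LMPC}, executions are infinite sequences. The sampled safe set $\mathcal{SS}$ consists of all states of the seeds and of the completed executions. For $y\in\mathcal{SS}$, let $Q(y)$ be the least cost-to-go recorded at a visit of $y$. These objects are updated between executions, so $Q(y)$ never increases. We omit their iteration index.

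Let $\ell_N(x,y)$ be the least cost of an $N$-step plan from $x$ to $y$ whose $N$ state--input pairs lie in $\cZ$, with $\ell_N=\infty$ if there is no such plan. Let $F(x,y)$ be the state after the first step of an optimal plan. Ties are broken by an arbitrary fixed rule. We study controllers of the form
\begin{equation}\label{eq:mpc}
\begin{aligned}
y_t&\in\arg\min_{y\in\mathcal{SS}}\ \ell_N(x_t,y)+Q(y)+\psi_t(y),\\
x_{t+1}&=F(x_t,y_t).
\end{aligned}
\end{equation}

\begin{definition}
A \emph{terminal design} is any rule that selects the penalties $\psi_t:\mathcal{SS}\to[0,\infty]$ from the model and the past so that \eqref{eq:mpc} has a minimizer of finite value.
\end{definition}

Standard LMPC is the choice $\psi_t=0$. Its optimal value is
\[
V(x)=\min_{y\in\mathcal{SS}}\ \ell_N(x,y)+Q(y).
\]
When the stored trajectories converge to $x_F$, this minimum is attained, since $\mathcal{SS}$ is compact and both terms are lower semicontinuous. The two designs of \cite{MM} are obtained by taking $\psi_t$ to be their mode-specific terminal cost minus $Q$.

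\section{Proposed Methodology}\label{sec:method}
\subsection{The Seed}
Define the diagonal scaling
\[
D=\operatorname{diag}\big(\delta^{\nu_i-l+1/2}\big)_{i,l}.
\]
Then $\|D\|\le\delta^{3/2}$ and $\det D=\delta^\sigma$, where $\sigma=\sum_i\nu_i(\nu_i+2)/2$.

\begin{definition}
A seed \emph{has an $m$-dither} if it visits the rest states $x_S+DEw$ for all $w\in m^{-1}\mathbb{Z}^d\cap[-1,1]^d$.
\end{definition}

For fixed $m$ and small $\delta$, a dither can be placed in front of any seed. Take the position sequence that holds $q_S$, then each dither position, then $q_S$ again, each for $\bar\nu$ samples. Its inputs are $O(\sqrt\delta)$ and its states are within $O(\delta^{3/2})$ of $x_S$, so it is feasible. It adds $O(\delta)$ to the duration and to the cost, and it says nothing about routes. Its purpose is to break symmetry. If a task is even in one coordinate and optimal plans are unique, a seed on which that coordinate vanishes generates only executions on which it vanishes.

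\subsection{Itineraries}
Suppose that $y\in\mathcal{SS}$ and $\ell_N(x_t,y)<\infty$. We can \emph{force} the target $y_t=y$ by setting $\psi_t(y)=0$ and giving all other stored states a penalty larger than $\ell_N(x_t,y)+Q(y)$.

An \emph{itinerary} of a state $x$ is a finite list of stored targets which, when forced in order from $x_S$, leads to $x$. To \emph{execute} it, we force these targets and then set $\psi_t=0$ for the rest of the execution.

\subsection{Overall Procedure}
Algorithm~\ref{alg} keeps a finite archive $\cR$ of states with itineraries. We write $\cY$ for the union of $\cR$ and the states of the seed. The first loop adds a state whenever a single forced step produces one that is new at resolution $\varepsilon$. The second loop improves the recorded costs-to-go in the order used by Dijkstra's algorithm \cite{Dij}. No mode labels are used, and no optimal control problem longer than $N$ steps is solved.

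\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Exploration by terminal penalties}\label{alg}
\KwIn{one seed and a resolution $\varepsilon\in(0,1]$}
Set $\cR=\{x_S\}$ and give $x_S$ the empty itinerary\;
\While{some $x\in\cR$, $y\in\cY$ satisfy $\ell_N(x,y)<\infty$ and $|D^{-1}(F(x,y)-x')|>\varepsilon$ for all $x'\in\cR$}{
Give $F(x,y)$ the itinerary of $x$ followed by $y$\;
Execute it and add $F(x,y)$ to $\cR$\;}
Mark every state of $\cR$ as open\;
\While{some state of $\cR$ is open}{
Select an open $x$ with the least current $V(x)$\;
Execute its itinerary and mark $x$ as closed\;}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
We first prove safety and termination. We then establish overshoot and use it to show that the final archive is dense. The cost and regret bounds follow, and we end with the converse.

\begin{theo}[Feasibility, Convergence and Termination]\label{thm:safe}
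Under Assumption~\ref{as:cost}, every execution of Algorithm~\ref{alg} is feasible, has finite cost, and converges to $x_F$. The algorithm stops after at most $C\varepsilon^{-n}\delta^{-\sigma}$ executions, where $C$ depends only on $n$ and $\cZ$.
\end{theo}

\begin{proof}
We use the shift argument of \cite{LMPC}. Take an optimal plan from $x$ to $y\in\mathcal{SS}$, with first input $u$. Remove its first step and append the stored step at a visit that attains $Q(y)$. This gives
\begin{equation}\label{eq:shift}
\delta h(x,u)+V(F(x,y))\le\ell_N(x,y)+Q(y).
\end{equation}
Following the stored trajectory for $N$ steps also gives $V(y)\le Q(y)$.

Each forced step uses a pair for which $\ell_N$ was found to be finite, so it is feasible. Hence $V(x)<\infty$ at the state $x$ where forcing ends. From then on, \eqref{eq:shift} reads $\delta h(x_t,u_t)+V(x_{t+1})\le V(x_t)$. The execution thus stays feasible, and
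\begin{equation}\label{eq:togo}
\text{its cost-to-go from $x$ is at most }V(x).
\end{equation}
In particular $h(x_t,u_t)\to0$, so $x_t\to x_F$ by compactness.

The points of $D^{-1}\cR$ are $\varepsilon$-separated, and $\cR$ lies in the projection of $\cZ$. Counting cubes of diameter $\varepsilon$ gives $|\cR|=O(\varepsilon^{-n}/\det D)$. There are fewer than $2|\cR|$ executions.
\end{proof}

From now on $\cR$ is the final archive. Let $V_\cR(x)$ be the length of a shortest path from $x$ to $x_F$ in the directed graph on $\cR\cup\{x_F\}$ with edge lengths $\ell_N$.

\begin{lemma}[Cost Propagation]\label{lem:dijkstra}
After Algorithm~\ref{alg} stops, every execution of standard LMPC costs at most $V_\cR(x_S)$.
\end{lemma}

\begin{proof}
We show by induction that $Q(x)\le V_\cR(x)$ for every closed $x$. This is trivial if $x=x_F$ or $V_\cR(x)=\infty$. Otherwise, consider the moment when $x$ is selected. On a shortest path from $x$, let $p$ be the last open vertex before $x_F$, and let $p'$ be its successor. Then $p'$ is closed or equals $x_F$, so
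\[
V(x)\le V(p)\le\ell_N(p,p')+Q(p')\le V_\cR(p)\le V_\cR(x).
\]
By \eqref{eq:togo}, the claim holds for $x$ after the execution. Finally, standard LMPC costs at most $V(x_S)\le Q(x_S)$.
\end{proof}

We next study the linear problem that describes $F$ at small scales. Let $e_{k+1}=Ae_k+Bv_k$ be system \eqref{eq:sys} with $\delta=1$. For $H\succ0$ and $N>\bar\nu$, consider
\begin{equation}\label{eq:lq}
\min\ \sum_{k=0}^{N-1}v_k^\top Hv_k\quad\text{s.t.}\quad e_0=e,\ \ e_N=f .
\end{equation}
Its solution $v^*(e,f)$ is unique, linear in $(e,f)$, and continuous in $H$.

\begin{lemma}[Overshoot]\label{lem:over}
Let $\min_i\nu_i\ge2$ and $N>\bar\nu$. The optimal first step in \eqref{eq:lq} can be written as
\[
e_1=Me+GLf,\qquad LE=I_d ,
\]
where $M\in\R^{n\times n}$, $G\in\R^{n\times d}$ and $L\in\R^{d\times n}$ are continuous in $H$. The matrix $M$ is Schur stable and invertible, and $(M,G)$ is controllable. The matrices $g_k=LM^kG$ satisfy
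\begin{equation}\label{eq:gain}
\sum_{k\ge0}|g_k^\top\xi|>|\xi|\qquad\text{for all }\xi\in\R^d\setminus\{0\}.
\end{equation}
\end{lemma}

\begin{proof}
A plan is optimal for its endpoints exactly when $Hv_k=B^\top(A^\top)^{N-1-k}\pi$ for some $\pi\in\R^n$. The $i$th column of $A^sB$ has the entries $\binom{s}{l}$, $0\le l<\nu_i$, in its $i$th block and zeros elsewhere. The condition is therefore
\begin{equation}\label{eq:poly}
\text{$(Hv_k)_i$ is a polynomial in $k$ of degree $<\nu_i$, for all $i$.}
\end{equation}
Write $v_0^*=K_1e+K_2f$ and $M=A+BK_1$.

\emph{Stability} (cf.\ \cite{Kle}). Let $U(e)$ be the optimal value for $f=0$, extended to complex $e$ as a Hermitian form. It is positive definite because $A$ is invertible. Suppose that $Me=\lambda e$ with $e\ne0$ and $|\lambda|\ge1$, and let $v=v^*(e,0)$. The plan $(v_1,\dots,v_{N-1},0)$ steers $Me$ to $0$, so
\[
|\lambda|^2U(e)\le U(e)-\bar v_0^\top Hv_0 .
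\]
Thus $v_0=0$ and this plan is optimal. By uniqueness it equals $\lambda v$. Hence $v=0$, which contradicts $U(e)>0$.

\emph{Invertibility.} If $Me=0$, optimality forces $v_1=\dots=v_{N-1}=0$ in $v^*(e,0)$. Since $N-1\ge\bar\nu$, condition \eqref{eq:poly} gives $v_0=0$. Hence $Ae=0$ and $e=0$.

\emph{Normalization.} Resting is optimal between equal rest states, so $E=ME+BK_2E$. As $1$ is not an eigenvalue of $M$, the $d\times d$ matrix $K_2E$ is invertible. Put $G=BK_2E$ and $L=(K_2E)^{-1}K_2$. Controllability of $(M,G)$ follows from that of $(A,B)$.

\emph{Overshoot.} Let $p$ be an $\R^d$-valued polynomial of degree at most two. With $\Delta$ the forward difference, set $e_t^{i,l}=\Delta^lp_i(t)$. The inputs $\Delta^{\nu_i}p_i$ of this trajectory are constant, because $\nu_i\ge2$. By \eqref{eq:poly}, each of its $N$-step windows is optimal, so $e_{t+1}=Me_t+GLe_{t+N}$. Since $M$ is stable and $e_t$ grows polynomially, the sequence $w(t)=Le_t$ satisfies
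\[
w(0)=\sum_{k\ge0}g_k\,w(N-1-k).
\]
Because $LE=I_d$, the map $p\mapsto w$ is the identity plus a map that lowers the degree. Hence $w$ can be any polynomial of degree at most two. Taking $w(t)=w_0$ and $w(t)=t^2w_0$ yields
\begin{equation}\label{eq:moments}
\sum_kg_k=I_d,\qquad\sum_k(N-1-k)^2g_k=0 .
\end{equation}
Suppose that \eqref{eq:gain} fails for some $\xi\ne0$. By the first identity, equality then holds in the triangle inequality, so $g_k^\top\xi=\theta_k\xi$ with $\theta_k\ge0$. The second identity gives $\theta_k=0$ for $k\ne N-1$. Thus $\xi^\top LM^NM^kG=0$ for all $k\ge0$. Controllability and invertibility give $\xi^\top L=0$, and so $\xi^\top=\xi^\top LE=0$. This is a contradiction.
\end{proof}

Up to and including Corollary~\ref{cor:regret}, we impose Assumptions~\ref{as:cost} and~\ref{as:slow} and the hypotheses of Lemma~\ref{lem:over}. A constant is called \emph{structural} if it depends only on the indices, $N$ and the task.

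The set $\cH=\{\nabla_{uu}^2h(x,u):(x,u)\in\cZ\}$ is compact. Hence $M^k\to0$ uniformly on $\cH$. The open sets $\{(H,\xi):\sum_{k<K}|g_k^\top\xi|>1\}$ increase with $K$ and, by \eqref{eq:gain}, cover the product of $\cH$ with the unit sphere. We can therefore fix a structural $K\ge n$ such that, for all $H\in\cH$ and all $\xi$,
\begin{equation}\label{eq:K}
\|M^K\|\le\tfrac14,\qquad\sum_{k<K}|g_k^\top\xi|\ge|\xi| .
\end{equation}
Define the compact convex set
\[
P=\Big\{\sum_{k<K}M^kGw_k:\ |w_k|\le1\Big\}.
\]
There are structural radii $0<r_0\le1\le r_1$ such that, for all $H\in\cH$,
\begin{equation}\label{eq:P}
\ball(r_0)\subset P\subset\ball(r_1),\qquad LP\supset\ball(1).
\end{equation}
The first inclusion follows from controllability and compactness. The last holds because the sum in \eqref{eq:K} is the support function of $LP$. It says that targets with $|Lf|\le1$ regenerate that entire range in finitely many steps, starting from zero.

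We now transfer this to the nonlinear controller. Fix a compact set $W\subset\inte\cZ$ and a number $\Lambda$. A \emph{reference} is a solution $(z_t,\bar u_t)_{t\in\mathbb{Z}}$ of \eqref{eq:sys} that lies in $W$ and satisfies $|\bar u_{t+1}-\bar u_t|\le\Lambda\delta$. References serve only in the analysis. We write $M_t,G_t,L_t,P_t$ for the objects that belong to $H_t=\nabla^2_{uu}h(z_t,\bar u_t)$.

\begin{lemma}[Local Form of the Controller]\label{lem:local}
Given $W$, $\Lambda$ and $\rho,\mu>0$, the following holds for all sufficiently small $\delta$. For every reference, all times with $|s-t|\le K$, and all $e,f\in\ball(\rho)$, the cost $\ell_N(z_s+De,z_{s+N}+Df)$ is finite, and
\begin{align*}
F_s(e,f)&:=D^{-1}\big(F(z_s+De,z_{s+N}+Df)-z_{s+1}\big)\\
&\phantom{:}=M_te+G_tL_tf+\varphi_{s,t}(e,f),
\end{align*}
where $|\varphi_{s,t}|\le\mu$ and $\varphi_{s,t}$ is $\mu$-Lipschitz in $e$.
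\end{lemma}

\begin{proof}
Write the inputs of a plan as $\bar u_{s+k}+\sqrt\delta\,v_k$ and its states as $z_{s+k}+De_k$. Then $e_{k+1}=Ae_k+Bv_k$ holds exactly. The plans with the prescribed endpoints are $v_k=v_k^*(e,f)+\Xi_k\zeta$. Here $v^*$ solves \eqref{eq:lq} for $H_t$, and $\zeta\mapsto(\Xi_k\zeta)_k$ is a fixed linear isomorphism onto the input sequences that steer $0$ to $0$. We have
\begin{equation}\label{eq:orth}
\sum_k\Xi_k=0,\qquad\sum_k\Xi_k^\top H_tv_k^*=0 .
\end{equation}
The first identity holds because the last state of each chain accumulates its input. The second is the optimality condition for $v^*$.

Up to a positive factor, the objective is
\[
\Phi=\delta^{-1}\sum_kh\big(z_{s+k}+De_k,\ \bar u_{s+k}+\sqrt\delta\,v_k\big).
\]
The following estimates hold as $\delta\to0$, uniformly over references, times, $|\zeta|\le1$ and $e,f\in\ball(\rho)$. The $k$th argument of $h$ is within $O(\delta)$ of $(z_t,\bar u_t+\sqrt\delta v_k)$. At that argument, therefore,
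\[
\nabla_uh=\nabla_uh(z_t,\bar u_t)+\sqrt\delta H_tv_k+o(\sqrt\delta).
\]
The terms of $\nabla_\zeta\Phi$ that contain $\nabla_xh$ are $O(\delta^{-1}\|D\|)=O(\sqrt\delta)$. By \eqref{eq:orth},
\[
\nabla_\zeta\Phi=S\zeta+o(1),\qquad S=\sum_k\Xi_k^\top H_t\Xi_k,
\]
and $S$ is uniformly positive definite. The derivative of the remainder in $(\zeta,e,f)$ is also $o(1)$. Indeed, $\nabla^2_{uu}h=H_t+o(1)$ at the same arguments, and all terms containing $D$ are $O(\delta)$.

Thus $\zeta\mapsto\zeta-S^{-1}\nabla_\zeta\Phi$ is a contraction of the unit ball. Its fixed point is $o(1)$ and has Lipschitz constant $o(1)$ in $(e,f)$. The corresponding plan stays within $O(\sqrt\delta)$ of $W$, so it is feasible.

It remains to show that this plan is globally optimal. Let $\mathbb{U}$ be a closed ball containing all inputs allowed by $\cZ$. For a fixed initial state, the Hessian of $\sum_kh(x_k,u_k)$ with respect to the inputs is $\operatorname{diag}(\nabla^2_{uu}h)+O(\delta)$ on $\mathbb{U}^N$. It is positive definite for small $\delta$. The terminal condition is affine. Hence the stationary plan is the unique minimizer over a convex set that contains every feasible plan. Its first step is $M_te+G_tL_tf+B\Xi_0\zeta$, which proves the claim.
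\end{proof}

Let $\beta>0$ be a structural constant, to be chosen in the next proof. We call a pair $(z,\bar u)\in\cZ$ \emph{supplied} if the following two conditions hold, where $L$ belongs to $\nabla_{uu}^2h(z,\bar u)$.
\begin{itemize}
\item[(a)] The set $D^{-1}(\cR-z)$ meets $\ball(r_1+1)$.
\item[(b)] For each $w\in\ball(1)$ there is $f\in D^{-1}(\cY-z)$ with $|f|\le r_1+1$ and $|Lf-w|\le\beta$.
\end{itemize}
The next lemma turns this coarse supply of targets into fine density, and passes the supply on to nearby pairs.

\begin{lemma}[Growth of the Archive]\label{lem:grow}
There are structural constants $\beta,\varepsilon_0,\kappa,C_1>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $\delta$ be sufficiently small in terms of $W$ and $\Lambda$. If every pair of a reference is supplied, then for all $t$:

(i) every $e\in P_t$ is within $C_1\varepsilon$ of $\cR_t:=D^{-1}(\cR-z_t)$;

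(ii) every $(z',u')\in\cZ$ with $|D^{-1}(z'-z_t)|\le\kappa$ and $|u'-\bar u_t|\le\kappa$ is supplied.
\end{lemma}

\begin{proof}
Choose a structural $\rho\ge r_1+3$ with the following property. For every $H\in\cH$, any $K$ steps of $e\mapsto Me+GLf$ that start in $\ball(r_1+3)$, with $|f|\le r_1+1$ and an additive error of norm at most $2$ per step, stay in $\ball(\rho)$. Apply Lemma~\ref{lem:local} with this $\rho$ and with $\mu=\beta\le1$. Put $\cY_t=D^{-1}(\cY-z_t)$. Since the first loop has stopped,
\begin{equation}\label{eq:stop}
\dist(F_s(a,f),\cR_{s+1})\le\varepsilon
\end{equation}
for all $a\in\cR_s\cap\ball(\rho)$ and $f\in\cY_{s+N}\cap\ball(\rho)$.

\emph{(i)} Define
\[
\Theta=\sup_t\ \sup_{e\in P_t}\ \dist(e,\cR_t),
\]
which is finite by (a). Fix $t$, and let $e=\sum_{k<K}M_t^kG_tw_k$ with $|w_k|\le1$. Use (b) at time $t-1-k+N$ to select a target $f_k$ for $w_k$. As $\delta\to0$, we have $L_s-L_t\to0$ uniformly for $|s-t|\le K+N$. Hence $|L_tf_k-w_k|\le2\beta$ for small $\delta$.

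The composition
\[
\Gamma=F_{t-1}(\cdot,f_0)\circ\dots\circ F_{t-K}(\cdot,f_{K-1})
\]
is defined on $\ball(r_1+3)$. By Lemma~\ref{lem:local},
\[
\Gamma(a)=M_t^Ka+e+\varphi(a),
\]
where $|\varphi|\le C\beta$ and $\varphi$ is $C\beta$-Lipschitz. Here $C$ is structural and independent of $\beta$. Fix $\beta$ so that $C\beta\le1/4$ and $C\beta\|M^{-K}\|\le r_0$ for all $H\in\cH$. By \eqref{eq:K}, the map $\Gamma$ is then $\frac12$-Lipschitz.

By Brouwer's theorem, $a\mapsto-M_t^{-K}\varphi(a)$ has a fixed point $e'\in\ball(r_0)$. It satisfies $\Gamma(e')=e$, and $e'\in P_{t-K}$ by \eqref{eq:P}. Let $a$ be a point of $\cR_{t-K}$ nearest to $e'$. Then $|a-e'|\le\Theta$, and (a) gives $|a|\le2r_0+r_1+1\le r_1+3$. Hence $|\Gamma(a)-e|\le\Theta/2$.

Starting from $a$, apply \eqref{eq:stop} $K$ times with the targets $f_{K-1},\dots,f_0$. The resulting archive points stay in $\ball(\rho)$ by the choice of $\rho$. Each map $F_s(\cdot,f_k)$ is $(\|M_t\|+1)$-Lipschitz. We therefore end at a point of $\cR_t$ within $C'\varepsilon$ of $\Gamma(a)$, with $C'$ structural. Taking the supremum over $t$ and $e$ gives $\Theta\le\Theta/2+C'\varepsilon$. This proves (i) with $C_1=2C'$.

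\emph{(ii)} Let $|w|\le1$. By \eqref{eq:P}, there is $e\in P_t$ with $L_te=w$. Choose $a\in\cR_t$ within $C_1\varepsilon$ of $e$, and put
\[
f=a-D^{-1}(z'-z_t)\in D^{-1}(\cR-z').
\]
Let $L'$ belong to $(z',u')$. Then $|f|\le r_1+C_1\varepsilon+\kappa$ and
\[
|L'f-w|\le\|L'\|(C_1\varepsilon+\kappa)+\|L'-L_t\|\,r_1 .
\]
The matrix $L$ is bounded and uniformly continuous as a function on $\cZ$, and $|z'-z_t|\le\kappa$. For sufficiently small structural $\varepsilon_0\le1$ and $\kappa$, the point $f$ therefore verifies both (a) and (b).
\end{proof}

Fix a structural integer $m\ge\sqrt d/\beta$.

\begin{lemma}[Density]\label{lem:dense}
Let $X\subset\Omega$ be compact. For all sufficiently small $\delta$, all $\varepsilon\le\varepsilon_0$ and every seed with an $m$-dither, each $x\in X$ has a point $x'\in\cR$ with $|D^{-1}(x'-x)|\le C_1\varepsilon$.
\end{lemma}

\begin{proof}
The \emph{sample} of a curve $\gamma$ is the solution of \eqref{eq:sys} with positions $\gamma(t\delta)$. Its states and inputs are forward difference quotients of $\gamma$. If the derivatives of $\gamma$ up to order $\bar\nu+1$ are bounded, its pair at time $t$ is $\hat\gamma(t\delta)+O(\delta)$, and consecutive inputs differ by $O(\delta)$.

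\emph{A uniform family of curves.} Let $\bar x\in X$, and let $\gamma$ be a strictly feasible motion with state $\bar x$ at time $0$. Let $\chi$ be a smooth compactly supported function equal to $1$ on $[-1,1]$. For $a\in\R^n$, let $p_a$ be the vector polynomial, with $i$th component of degree less than $\nu_i$, whose sample has state $a$ at time $0$. By Newton's interpolation formula, its coefficients are $O(|a|)$ uniformly in $\delta\le1$.

For $|a|$ below a fixed threshold, the curves $\gamma+\chi p_a$ are strictly feasible motions with a common margin and common derivative bounds. Their sampled state at time $0$ is that of $\gamma$ plus $a$, provided $\bar\nu\delta\le1$. For small $\delta$, these states fill a fixed neighborhood of $\bar x$.

Cover $X$ by finitely many such neighborhoods. We obtain a compact $W_0\subset\inte\cZ$ and derivative bounds, both independent of $\delta$, with the following property. For small $\delta$, each $x\in X$ is the sampled state at time $0$ of a strictly feasible motion $\gamma_x$ that obeys these bounds and has $\hat\gamma_x(\R)\subset W_0$.

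By Assumption~\ref{as:slow}, the slowed-down images of $W_0$, over all $\lambda\in[0,1]$, form a compact subset of $\inte\cZ$. Let $W\subset\inte\cZ$ be a compact neighborhood of this set. For a suitable $\Lambda$ and small $\delta$, the following are references: each constant trajectory $(E\gamma_x(s),0)$, and the sample $z^\lambda$ of $s\mapsto\gamma_x(\lambda s)$ for each $\lambda\in(0,1]$. Fix $\delta$ small enough for Lemma~\ref{lem:grow} as well, and fix $x$.

\emph{Rest states.} The pair $(x_S,0)$ is supplied. Condition (a) holds because $x_S\in\cR$. For (b), round $w$ toward zero to a point $w'$ of the dither grid and take $f=Ew'$, so that $Lf=w'$.

If a rest pair on $\gamma_x$ is supplied, then so is every pair of its constant reference. Lemma~\ref{lem:grow}(ii) then shows that all rest pairs within a fixed distance are supplied. Moving along $\gamma_x$ in finitely many small steps, we find that $(E\gamma_x(s),0)$ is supplied for every $s$.

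\emph{Moving states.} As $\lambda\to0$, the difference between the pair of $z^\lambda$ at time $t$ and $(E\gamma_x(\lambda t\delta),0)$ tends to zero, uniformly in $t$. By Lemma~\ref{lem:grow}(ii) for the constant references, all pairs of $z^{\lambda_0}$ are supplied for some $\lambda_0\in(0,1]$.

Since $\gamma_x$ is constant near $\pm\infty$, only finitely many pairs of $z^\lambda$ vary with $\lambda\in[\lambda_0,1]$, and they vary continuously. Finitely many further applications of Lemma~\ref{lem:grow}(ii) show that all pairs of $z^1$ are supplied. Finally, $z^1_0=x$ and $0\in P_0$, so Lemma~\ref{lem:grow}(i) completes the proof.
\end{proof}

This argument deforms a resting trajectory into the desired motion. It never deforms the seed, which is why the route of the seed plays no role.

\begin{theo}[Global Near-Optimality from One Seed]\label{thm:main}
Suppose that Assumptions~\ref{as:cost} and~\ref{as:slow} hold, $\min_i\nu_i\ge2$, and $N>\max_i\nu_i$. There are structural constants $m,\varepsilon_0,C_0$ such that, for every compact $\cK\subset\cW$, there is $\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $\varepsilon\le\varepsilon_0$, and run Algorithm~\ref{alg} from any seed with an $m$-dither. It stops after at most $C_0\varepsilon^{-n}\delta^{-\sigma}$ executions, all feasible and convergent. Afterwards, the cost $c$ of every execution of standard LMPC satisfies
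\begin{equation}\label{eq:main}
c\le J(z)+C_0\,\varepsilon\sqrt\delta\,(1+\delta T_z)
\end{equation}
for every $\cK$-trajectory $z$.
\end{theo}

\begin{proof}
By Theorem~\ref{thm:safe}, only \eqref{eq:main} needs proof. We may add $(x_F,0)$ to $\cK$. Apply Lemma~\ref{lem:dense} to the projection of $\cK$ onto the states. Let $k_*=\lceil T_z/N\rceil$, $p_0=x_S$ and $p_{k_*}=x_F$. For $0<k<k_*$, choose $p_k\in\cR$ with $|D^{-1}(p_k-z_{kN})|\le C_1\varepsilon$.

To connect $p_k$ to $p_{k+1}$, add $\sqrt\delta\,v^*$ to the inputs of $z$, where $v^*$ solves \eqref{eq:lq} with $H=I$ for the two scaled deviations. The pairs of this plan differ from those of $z$ by at most a structural multiple of $\varepsilon\sqrt\delta$. The plan is feasible for small $\delta$, since $\cK$ is a compact subset of $\inte\cZ$. As $h$ is Lipschitz on $\cZ$, the extra cost is at most $C_0N\delta\,\varepsilon\sqrt\delta$. For $N\delta\le1$ we have $k_*N\delta\le1+\delta T_z$. Summing over $k$ bounds $V_\cR(x_S)$ by the right side of \eqref{eq:main}, and Lemma~\ref{lem:dijkstra} applies.
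\end{proof}

To obtain a scheme that runs indefinitely, we work in rounds $k=1,2,\dots$. Round $k$ runs Algorithm~\ref{alg} with a new archive and $\varepsilon=2^{-k}\varepsilon_0$, and then performs $2^{(2n+1)k}$ executions of standard LMPC. Stored trajectories are kept. Let $c_j$ be the cost of the $j$th execution overall.

\begin{corollary}[Sublinear Regret]\label{cor:regret}
In the setting of Theorem~\ref{thm:main}, fix $\delta\le\delta_0$ and the seed. For every $\cK$-trajectory $z$ there is a constant $C$, independent of $T$, such that
\[
\sum_{j=1}^T\big(c_j-J(z)\big)\le C\,T^{2n/(2n+1)} .
\]
The costs of the standard executions are nonincreasing, and their limit is at most the infimum of $J$ over all $\cK$-trajectories.
\end{corollary}

\begin{proof}
In round $k$ we have $|\cR|=O(2^{nk})$, and each itinerary has at most $|\cR|$ steps. At the start of the round, $\max_\cY Q$ is at most the cost of the seed. By \eqref{eq:shift} and \eqref{eq:togo}, each new archive state raises it by at most $N\delta\max_\cZ h$. Every execution of Algorithm~\ref{alg} thus costs $O(|\cR|)$, and together they cost $O(2^{2nk})$.

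By \eqref{eq:main}, the standard executions of the round add at most $O(2^{(2n+1)k}2^{-k})=O(2^{2nk})$ to the regret. If execution $T$ lies in round $k\ge2$, then $T\ge2^{(2n+1)(k-1)}$. Summing over the rounds proves the bound.

A standard execution costs at most $Q(x_S)$, and hence no more than any earlier execution. The claim about the limit follows from \eqref{eq:main} as $\varepsilon\to0$.
\end{proof}

For the converse, let $d\ge2$ and $b\ge1$, and define the \emph{wall task}. Its positions range over
\[
\big([-3,3]\times[-4,b+2]\times[-1,1]^{d-2}\big)\setminus\mathcal O,
\]
where $\mathcal O=\{q:|q_1|<1,\ -2<q_2<b\}$. All other components of $x$, and all components of $u$, range over $[-1,1]$. We set $q_S=(-2,0,\dots,0)$, $q_F=(2,0,\dots,0)$ and $h=|x-x_F|^2+|u|^2$.

Both assumptions hold. A fixed slow motion that passes below the wall is strictly feasible for every $b$, so $J^*\le J_0$ with $J_0$ independent of $b$. For any $m$ and small $\delta$, a dither followed by the sample of a slow motion above the wall gives a seed with $q_2\ge-1$ throughout.

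\begin{theo}[Trapping of Every Terminal Design]\label{thm:trap}
Let $d\ge2$, and suppose that $\nu_2=1$ or $\nu_2\ge N$. Consider the wall task with $N\delta<1$ and any finite number of seeds on which $q_2\ge-1$. Under every terminal design, every execution costs at least $b^3/8$.
\end{theo}

\begin{proof}
We first show that if all stored trajectories satisfy $q_2\ge-1$, then so does the next execution.

Suppose that $\nu_2\ge N$. A state at time $t$ determines $q_2$ at times $t,\dots,t+\nu_2-1$. The first $\nu_2$ values are zero. The value at time $t+\nu_2$ is fixed by $x_{t+1}$, so it agrees with the plan made at time $t$. Since $t+N\le t+\nu_2\le t+N+\nu_2-1$, it is one of the values determined by the target $y_t$. It therefore occurs on a stored trajectory.

Suppose that $\nu_2=1$ and that $q_2\ge-1$ at time $t$. Every feasible plan has $q_2>-2$, because $N\delta<1$. Replace $q_2$ by $\max\{q_2,-1\}$ along the plan, and adjust $u^2$ accordingly. The endpoints are unchanged and $|u^2|$ does not increase. A modified position had $-2<q_2<-1$, hence $|q_1|\ge1$, so it remains feasible. If any position is modified, the cost strictly decreases. Every optimal plan therefore has $q_2\ge-1$, and the claim follows by induction on $t$.

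An execution of finite cost converges to $x_F$, and each coordinate of $q$ changes by at most $\delta<1$ per step. At some time, therefore, $|q_1|<1$, which forces $q_2\ge b$. Then $q_2\ge b/2$ holds for at least $b/(2\delta)$ steps, and each of them costs at least $\delta b^2/4$.
\end{proof}

\begin{definition}
Terminal design is \emph{complete} for $(\nu_1,\dots,\nu_d;N)$ if every task satisfying Assumptions~\ref{as:cost} and~\ref{as:slow} has an $m$ with the following property. For every $\eta>0$, all sufficiently small $\delta$ and every seed with an $m$-dither, some terminal design produces an execution of cost at most $J^*+\eta$.
\end{definition}

\begin{theo}[Criterion for Completeness]\label{thm:criterion}
For $d\ge2$, terminal design is complete if and only if
\[
\min_i\nu_i\ge2\quad\text{and}\quad N\ge\max_i\nu_i+1 .
\]
\end{theo}

\begin{proof}
If the condition fails, relabel the inputs so that Theorem~\ref{thm:trap} applies, and choose $b$ with $b^3/8>J_0+1$.

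Suppose that it holds. Choose a motion $\gamma$ in the definition of $J^*$ with cost at most $J^*+\eta/2$. Let $\cK\subset\cW$ be a compact neighborhood of $\hat\gamma(\R)$. For small $\delta$, the sample of $\gamma$ started at time $-\bar\nu$ is a $\cK$-trajectory $z$. As $\delta\to0$, the duration $\delta T_z$ stays bounded, and the Riemann sum $J(z)$ tends to the cost of $\gamma$. Now apply \eqref{eq:main} with $\varepsilon=\varepsilon_0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:trap} covers both designs of \cite{MM}. The positive results need a larger class, in which the penalty is attached to individual states and changes during a finite initial part of an execution. An exploratory execution may then cost more than the seed. We make no completeness claim for the two designs of \cite{MM}, nor for the minimum-time Dubins example of that paper, which lies outside our assumptions.
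\end{remark}

\section{Illustrative Example}\label{sec:example}
Overshoot is visible in the smallest case of \eqref{eq:lq}, with $d=1$ and $N=3$. Start at rest at $0$, and force the rest state at $1$ as the target at every step. A single integrator follows $q_{t+1}=(2q_t+1)/3$ and never passes $1$. For a double integrator, \eqref{eq:poly} says that the fourth difference of the planned positions vanishes. This gives $q_{t+2}=(-q_t+4q_{t+1}+3)/6$, with positions
\[
0,\quad0,\quad\tfrac12,\quad\tfrac56,\quad\tfrac{35}{36},\quad\tfrac{109}{108},\quad\dots
\]
The last of these lies outside the interval spanned by the start and the target.

This small excess decides the outcome of the planar wall task with $N=3$. Take a single dithered seed that passes above the wall, with $q_2\ge-1$. A velocity-controlled point pays at least $b^3/8$ in every execution, under every terminal design. An acceleration-controlled point, for small $\delta$, pays at most $J_0+1$ after Algorithm~\ref{alg}. For large $b$, it has thus found the unseeded passage below the wall.

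The discovery cannot be immediate. Every visited state is within $N$ steps of a stored state, so one execution lowers the least stored value of $q_2$ by at most $N\delta$. Any terminal design therefore needs at least $1/(N\delta)$ executions to use the passage. Some polynomial dependence on $1/\delta$ is thus unavoidable, although we do not claim that the exponent $\sigma$ is sharp.

\section{Conclusion}
We have characterized when terminal penalties free LMPC from the routes of its initial data. The characterization holds for fast-sampled Brunovsky systems with at least two inputs, under Assumptions~\ref{as:cost} and~\ref{as:slow}. If all controllability indices are at least two and the horizon exceeds them, one dithered seed suffices to reach the infimum over strictly feasible motions to any tolerance, with every execution safe. Otherwise, a single obstacle can defeat every terminal design. Our bound on the number of executions grows exponentially with the state dimension, and the analysis is free of disturbances. It remains open whether penalties held fixed during each execution are also complete, and whether the criterion extends to systems that are not feedback linearizable.

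\end{document}
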